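# On the Convergence of Primal-Dual Interior-Point Methods to the Center of the Solution Set without a Neighborhood Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Tapia proved that a convergent sequence of feasible primal-dual interior-point iterates for linear programming tends to the center of the solution set, provided that the centering parameters and step-lengths are bounded away from zero and the iterates stay in a neighborhood of the central path. They asked whether convergence has to be assumed. We keep the lower bound on the centering parameters and show, with no neighborhood or step-length condition, that iterates converging to a solution converge to the center. We then remove the convergence assumption. For $n$ variables and unit weights, the iterates converge to the center if each step covers at most the fraction $1/(5\sqrt{4+\ln n})$ of the distance to the boundary and the duality gap tends to zero. The gap does so, for example, whenever the parameters are constant. No dimension-free fraction suffices. For every fixed fraction, and every fixed centering parameter sufficiently close to one, there is a linear program on which the iterates satisfy the other hypotheses of Zhang and Tapia and fail to converge.

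**Keywords:** Linear programming, Primal-dual interior-point algorithms, Analytic center, Fraction-to-the-boundary rule.

**Abbreviated Title:** Convergence without a Neighborhood

## 1 Introduction

Our subject is the linear program

$$\text{minimize } c^Tx\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m<n$. With $y$ denoting the dual slack vector, the feasible pairs and the solutions form the sets

$$\mathcal F=\{(x,y)\ge0: Ax=b,\ y-c\in\operatorname{range}A^T\},\qquad \mathcal S=\{(x,y)\in\mathcal F:x^Ty=0\}.$$

We assume throughout that $\mathcal F$ contains a positive pair, so that $\mathcal S$ is nonempty and bounded. Let $I_x$ consist of the indices $i$ for which $x_i$ is positive somewhere on $\mathcal S$, and define $I_y$ likewise. These two sets partition $\{1,\dots,n\}$ (see [10]).

Let $e$ be the vector of ones, and fix $w>0$ with $e^Tw=n$. The *$w$-center* $(x^w,y^w)$ is the unique maximizer over $\mathcal S$ of

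$$\sum_{i\in I_x}w_i\ln x_i+\sum_{i\in I_y}w_i\ln y_i .$$

It is the end point of the weighted central path (McLinden [8], Megiddo [9]).

We study the following method, which originates with Kojima, Mizuno and Yoshise [7]. Products and quotients of vectors are taken componentwise.

**Algorithm 1 (Generic Primal-Dual Algorithm).** Start from a positive $(x^0,y^0)\in\mathcal F$. For $k=0,1,\dots$:

1. Select $\sigma^k\in[0,1)$ and $\tau^k\in(0,1)$, and put $\mu^k=(x^k)^Ty^k/n$.
2. Find $\Delta x^k\in\ker A$ and $\Delta y^k\in\operatorname{range}A^T$ such that $y^k\Delta x^k+x^k\Delta y^k=\sigma^k\mu^kw-x^ky^k$.
3. Put $\alpha^k=\min(1,\tau^k\hat\alpha^k)$, where $\hat\alpha^k=-1/\min(\Delta x^k/x^k,\Delta y^k/y^k)$.
4. Put $(x^{k+1},y^{k+1})=(x^k,y^k)+\alpha^k(\Delta x^k,\Delta y^k)$.

Zhang and Tapia [14, Theorem 2.1] proved that the iterates tend to the $w$-center under three hypotheses:

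- **A1** $\{\sigma^k\}$ and $\{\alpha^k\}$ are bounded away from zero (their proof also uses $\mu^k\to0$);
- **A2** $\min_i x_i^ky_i^k/\mu^k$ is bounded away from zero;
- **A3** the iterates converge.

They left open whether A3 is needed.

Convergence is known in several other settings. Tapia, Zhang and Ye [11] treat centering parameters that tend to zero quickly. Gonzaga and Tapia [4] prove that the Mizuno–Todd–Ye method converges to the analytic center. The work closest to ours is that of Bonnans and Gonzaga [1], extended to infeasible methods by Bonnans and Potra [2]. It establishes convergence, in many cases to the center, for broad classes of algorithms for monotone complementarity problems. These results concern iterates held in a neighborhood of the central path, which Step 3 does not enforce. Continuous trajectories are treated by Tütüncü [13].

For primal affine scaling, a bound on the step fraction is enough. Tsuchiya and Muramatsu [12] proved convergence for fractions up to $2/3$, and Hall and Vanderbei [5] showed that this constant is sharp for the dual estimates. See also [3] for chaotic behavior in a model of primal-dual affine scaling.

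In Section 2 we remove A2 and the bound on $\alpha^k$ from the theorem of Zhang and Tapia. We then remove A3 as well, when $\tau^k$ lies below an explicit threshold of order $(\ln(n/\min_iw_i))^{-1/2}$. In Section 3 we show that A1 and A2 do not imply A3, for any constant step fraction, if the centering parameter is sufficiently close to one. Thus Algorithm 1 has no counterpart of the constant $2/3$ that is valid for all centering parameters.

## 2 Main Results

We omit the iteration index and mark the next iterate by $+$. Put

$$q=\frac{xy}{\mu w},\qquad a=\alpha\sigma,\qquad \rho=1-\alpha+a,\qquad\theta=\frac a\rho\le1,\qquad \mathrm E\,v=\frac1n\sum_iw_iv_i .$$

As is customary (see [1]), we distinguish large and small variables. The *large* variable $\xi_i$ is $x_i$ for $i\in I_x$ and $y_i$ for $i\in I_y$. The other member of the pair is *small*. Let $U_i$ and $V_i$ be the relative changes of the large and the small variable in one iteration.

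Since $\Delta x^T\Delta y=0$, we have $\mu^+=\rho\mu$ and

$$q(U+V)=a(1-q)-(\alpha-a)q,\qquad U,V\ge-\tau,\qquad \mathrm E\,q=1,\qquad \mathrm E(qUV)=0. \tag{2.1}$$

Consequently,

$$q^+=\frac{q(1+U)(1+V)}\rho=(1-\theta)q+\theta+d,\qquad d=\frac{qUV}{\rho}. \tag{2.2}$$

The relation $(x-x^w)^T(y-y^w)=0$ gives

$$x^Ty^w+y^Tx^w=n\mu,\qquad\text{that is,}\qquad \mathrm E(q\xi^w/\xi)=1. \tag{2.3}$$

Hence the small variables are $O(\mu)$. Hoffman's theorem [6] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Together with (2.3), it gives

$$\operatorname{dist}((x,y),\mathcal S)=O(\mu). \tag{2.4}$$

In particular, the iterates are bounded. Our first lemma is a quantitative form of [14, Lemma 2.1].

**Lemma 2.1** *If $\mu^k\to0$ and $q^k\to e$, then*
$$\|(x^k,y^k)-(x^w,y^w)\|^2=O(\mu^k+\|q^k-e\|).$$

**Proof:** By (2.3), $\mathrm E(\xi^w/\xi)\le1+O(\|q-e\|)$. The optimality condition for the $w$-center says that $\mathrm E(\bar\xi/\xi^w)\le1$ for the large variables $\bar\xi$ of any solution. Thus $\mathrm E(\xi/\xi^w)\le1+O(\mu)$ by (2.4). Adding the two inequalities yields

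$$\mathrm E\frac{(\xi-\xi^w)^2}{\xi\xi^w}=O(\mu+\|q-e\|).$$

The result follows because $\xi$ is bounded and the small variables are $O(\mu)$. □

**Theorem 2.1** *Let $\{(x^k,y^k)\}$ be generated by Algorithm 1 with $\sigma^k\ge\sigma_*>0$. If the sequence converges to a point of $\mathcal S$, then that point is the $w$-center.*

**Proof:** Since $\mu^k\to0$ and $\rho^k\ge\sigma_*$, we have $\sum(1-\rho^k)=\infty$. As $\theta\ge\sigma_*(1-\rho)$, also $\sum\theta^k=\infty$.

Fix $i$. If $\xi_i^k\to0$, then $q_i^k\to0$ by (2.3). Otherwise $U_i^k\to0$. In that case (2.1) and $q_i\le n/w_i$ give

$$d_i=\frac{U_i(a-\alpha q_i-q_iU_i)}\rho\le\theta|U_i|\Big(1+\frac{q_i}{\sigma_*}\Big)=o(\theta).$$

By (2.2) and $\sum\theta^k=\infty$, it follows that $\limsup_k q_i^k\le1$.

This bound therefore holds for every $i$. Since $\mathrm E\,q^k=1$, we obtain $q^k\to e$, and Lemma 2.1 applies. □

We now turn to convergence itself. Put

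$$\nu=\frac{\min_iw_i}n,\qquad\Lambda=\ln\frac1\nu,\qquad\tau_*=\frac1{5\sqrt{4+\Lambda}} .$$

We split the standard proximity measure $\chi=\mathrm E((1-q)^2/q)$ (cf. [10]) as $\chi_-+\chi_+$, where

$$r=(1-q)_+,\qquad \chi_-=\mathrm E(r^2/q),\qquad\chi_+=\mathrm E((q-1)_+^2/q).$$

To control the small components of $q$ at all scales at once, define

$$G_t=\mathrm E(t-q)_+,\qquad \Psi=\max\Big\{\mathrm E\,r^2,\ \sup_{0<t\le1/2}\frac{G_t}{4t^2},\ \frac{\chi_+}{15+4\Lambda}\Big\}.$$

**Lemma 2.2** *We have $\chi_-\le(26+8\Lambda)\Psi$, and hence $\chi\le12(4+\Lambda)\Psi$.*

**Proof:** We may assume $\Psi>0$. Direct integration gives

$$\frac{r^2}q=\int_0^1\frac{2(t-q)_+}{t^3}\,dt .$$

The integral over $[1/4,1]$ is at most $4r^2$ if $q\ge1/4$, and it equals $6-15q\le6r^2$ otherwise. This range contributes at most $6\Psi$ to $\chi_-$.

For $t\le1/4$ we have $G_t\le\min(t,4\Psi t^2)$. If $G_t>0$, then some $q_i<t$, so that $\nu t\le G_{2t}\le16\Psi t^2$. The remaining range therefore contributes at most

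$$\int_{\nu/(16\Psi)}^{1/(4\Psi)}\frac{8\Psi}{t}\,dt+\int_{1/(4\Psi)}^\infty\frac{2}{t^2}\,dt=8\Psi(\Lambda+\ln4+1)\le(20+8\Lambda)\Psi.\qquad\square$$

For $\sigma>0$, let $\omega=\sqrt q\,|U|/a$ and $\Omega=\mathrm E\,\omega^2$.

**Lemma 2.3** *Suppose that an iteration has $\sigma>0$, $\tau\le\tau_*$ and $\Omega\le\chi+\epsilon$, where $\epsilon>0$. Then*

$$\Psi^+\le\Big(1-\frac{\theta}{180+48\Lambda}\Big)\max(\Psi,\epsilon).$$

**Proof:** Put $\bar\Psi=\max(\Psi,\epsilon)$, $\theta'=(1-\tau_*)\theta$ and $\kappa=\tau_*/(1-\tau_*)^2$. Since $\tau_*\le1/10$, we have $\kappa^2\le1/(16(4+\Lambda))$. By Lemma 2.2,

$$\kappa^2\Omega\le\tfrac78\bar\Psi. \tag{2.5}$$

From (2.2), $q^+\ge(1-\tau_*)^2q$, and so

$$\tau_*q|U|/\rho\le\theta'\kappa\sqrt{q^+}\,\omega. \tag{2.6}$$

We argue componentwise. If $V<0<U$, then $-d\le\tau_*q|U|/\rho$. If $U<0<V$, then $qV\le ar+\tau_*q$ by (2.1), and so $-d\le\tau_*\theta r+\tau_*q|U|/\rho$. In the other cases $d\ge0$. Therefore

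$$1-q^+\le(1-\theta')r+\theta'\kappa\sqrt{q^+}\,\omega. \tag{2.7}$$

In particular, $r^+\le(1-\theta')r+\theta'\kappa\omega$. By convexity,

$$\mathrm E(r^+)^2\le(1-\theta')\,\mathrm E\,r^2+\theta'\kappa^2\Omega. \tag{2.8}$$

Next let $t\le1/2$ and $g=(t-q)_+$. If $q^+<t$, then $g^+-g\le r^+-r$, $r^+\ge1/2$ and $g^+\le t$. Hence (2.7) gives

$$(1-\theta')(g^+-g)\le\theta'\big(\kappa\sqrt t\,\omega-\tfrac12\big)\le\theta'\big(\kappa^2t\omega^2-\tfrac14\big)\le\theta'\Big(\kappa^2t\omega^2-\frac{g^+}{4t}\Big).$$

The inequality between the outer terms is trivial if $q^+\ge t$. Averaging, we get

$$(1-\theta')(G_t^+-G_t)\le\frac{\theta'}{4t}\big(4t^2\kappa^2\Omega-G_t^+\big). \tag{2.9}$$

Finally we treat $\chi_+$. If $U,V<0$, then $d\le\tau_*q|U|/\rho$. If $U,V>0$, then $d\le q(U+V)^2/(4\rho)\le\theta r^2/(4q)$. With (2.6), in all cases

$$d\le\theta\kappa\sqrt{q^+}\,\omega+\theta r^2/(4q).$$

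The function $\phi(p)=(p-1)_+^2/p$ is convex, and $0\le\phi'\le1$. For $p>1$ it satisfies

$$(p-1)\phi'=(1+1/p)\phi,\qquad \sqrt p\,\phi'=(1+1/p)\sqrt\phi .$$

Using also $\kappa\omega\sqrt\phi-\phi\le(\kappa^2\omega^2-\phi)/2$, we obtain

$$(1-\theta)\big(\phi(q^+)-\phi(q)\big)\le\phi'(q^+)\big(\theta(1-q^+)+d\big)\le\theta\Big(\kappa^2\omega^2-\frac{\phi(q^+)}2+\frac{r^2}{4q}\Big).$$

Therefore

$$(1-\theta)(\chi_+^+-\chi_+)\le\frac\theta2\Big(2\kappa^2\Omega+\frac{\chi_-}2-\chi_+^+\Big). \tag{2.10}$$

Insert (2.5) and Lemma 2.2 into (2.8)–(2.10). Each quantity $Q$ among $\mathrm E\,r^2$, $G_t/(4t^2)$ and $\chi_+/(15+4\Lambda)$ then satisfies

$$Q^+\le(1-\lambda)Q+\lambda\Big(1-\frac1{60+16\Lambda}\Big)\bar\Psi$$

for some $\lambda\in[\theta/3,1]$. Since $Q\le\bar\Psi$, the lemma follows. □

We can now state our main convergence theorem.

**Theorem 2.2** *Let $\{(x^k,y^k)\}$ be generated by Algorithm 1 from any positive feasible pair. Assume*

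- **B1** *$\sigma^k\ge\sigma_*>0$;*
- **B2** *$\tau^k\le\tau_*=1\big/\big(5\sqrt{4+\ln(n/\min_iw_i)}\big)$;*
- **B3** *$\sum_k\tau^k(1-\sigma^k)=\infty$, or merely $\mu^k\to0$.*

*Then $\{(x^k,y^k)\}$ converges to the $w$-center of $\mathcal S$. If moreover $\inf\tau^k>0$ and $\sup\sigma^k<1$, the convergence is R-linear.*

**Proof:** By (2.1),

$$\mathrm E\big(q(U^2+V^2)\big)=\mathrm E\big(q(U+V)^2\big)=a^2\chi+(\alpha-a)^2. \tag{2.11}$$

Thus $\Omega\le\chi+\sigma_*^{-2}$, and Lemma 2.3 shows that $\{\Psi^k\}$ is bounded. By Lemma 2.2, $\chi$ is bounded, so $q$ is bounded away from zero. Now (2.11) shows that $\Delta x/x$ and $\Delta y/y$ are bounded. Hence $\alpha^k$ is at least a constant multiple of $\tau^k$, and the first alternative in B3 implies the second. As in Theorem 2.1, $\sum\theta^k=\infty$.

We next sharpen the bound on $\Omega$. Let $(\bar x,\bar y)$ be a solution nearest to $(x,y)$. Since $\Delta x^T(y-\bar y)=0$,

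$$\sum_{i\in I_x}y_i\Delta x_i=-\sum_{i\in I_y}\Delta x_i(y_i-\bar y_i)=O(\mu^2).$$

Here we used (2.4) and the bound $\Delta x_i=O(x_i)=O(\mu)$ for $i\in I_y$. Adding the corresponding dual estimate gives $\mathrm E(qU)=O(\alpha\mu)$.

By (2.1),

$$\mathrm E(qU^2)=a\,\mathrm E\big(U(1-q)\big)-(\alpha-a)\,\mathrm E(qU).$$

The Cauchy–Schwarz inequality and B1 yield $\Omega\le\sqrt{\Omega\chi}+O(\mu)$. Hence $\Omega\le\chi+C\mu$ for a constant $C$, and

$$\Psi^{k+1}\le\Big(1-\frac{\theta^k}{180+48\Lambda}\Big)\max(\Psi^k,C\mu^k).$$

It follows that $\Psi^k\to0$. So $q^k\to e$, and Lemma 2.1 gives convergence to the $w$-center.

Under the additional hypotheses, $\theta^k$ and $1-\rho^k$ are bounded away from zero. Then $\mu^k$, $\Psi^k$ and $\|q^k-e\|$ tend to zero R-linearly, and Lemma 2.1 gives the rate. □

## 3 A Nonconvergence Result

We show that $\tau_*$ cannot be replaced by a positive absolute constant. We first construct periodic motions of a single coordinate pair. A separation argument then combines finitely many of them so that the orthogonality relations of a linear program hold.

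Fix $\tau\in(0,1)$. A *schedule* is a $T$-periodic sequence of step-lengths $\alpha_k\in(0,\tau/2)$, with $T\ge3$. In this section subscripts denote steps, and $T$-periodic sequences are identified with elements of $\mathbf R^T$. Write

$$\nabla f_k=f_{k+1}-f_k,\qquad Df=\nabla f/\alpha,\qquad |f|_*=\max(|f|_\infty,|Df|_\infty).$$

With $\rho_k=1-\alpha_k+\alpha_k\sigma$, a *$\sigma$-cycle* is a pair of positive sequences $x,y\in\mathbf R^T$ such that

$$y_kx_{k+1}+\rho_kx_ky_{k+1}=(2-\alpha_k)x_ky_k+\alpha_k\sigma,\qquad \frac{x_{k+1}}{x_k}\ge1-\tau,\qquad\frac{\rho_ky_{k+1}}{y_k}\ge1-\tau. \tag{3.1}$$

The equation is one component of Steps 2 and 4, with $w=e$ and the dual variable divided by $\mu$.

Given $x>0$, put $u=\nabla x/x$. The equation becomes

$$\rho_ky_{k+1}=(1-\alpha_k-u_k)y_k+\alpha_k\sigma/x_k. \tag{3.2}$$

Suppose that $-\tau\le u\le\tau/2$. Then $1-\alpha_k-u_k>1-\tau$, and

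$$\prod_k(1-\alpha_k-u_k)=\prod_k(1-\alpha_k-u_k)(1+u_k)<1 .$$

For $\sigma$ near 1, (3.2) therefore has a unique periodic solution $y$. It is analytic in $(x,\sigma)$, and $(x,y)$ is a $\sigma$-cycle.

Define $f\circ g$ as the periodic solution $z$ of

$$Dz+z=f\,Dg+g\,Df+fg. \tag{3.3}$$

This is a commutative bilinear product with unit $1$. For $\sigma=1$, the equation in (3.1) reads $x\circ y=1$. Every periodic $z$ satisfies $|z|_\infty\le|Dz+z|_\infty$, and $z=f\circ g-fg$ satisfies $Dz+z=-\nabla f\,Dg$. Hence

$$|f\circ g|_*\le6|f|_*|g|_*,\qquad|f\circ g|_\infty\le3|f|_\infty|g|_*. \tag{3.4}$$

Call a positive pair $(x,y)$ *persistent* if $x\circ y=h$ for a constant $h>0$, and both $(x,y)/\sqrt h$ and $(y,x)/\sqrt h$ are limits of families of $\sigma$-cycles as $\sigma\uparrow1$.

When $\epsilon|f|_*$ is small in terms of $\tau$, the contraction principle solves $2v+v\circ v=\epsilon^2f\circ f$. By the discussion of (3.2), we obtain persistent pairs

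$$x=1+\epsilon f+v,\qquad y=1-\epsilon f+v,\qquad \big|v-\tfrac12\epsilon^2f\circ f\big|_*=O(\epsilon^4|f|_*^4). \tag{3.5}$$

**Lemma 3.1** *For each $T$, the following holds for a dense set of schedules. Every subspace of $\mathbf R^T$ that contains $1$, is closed under $\circ$, and has dimension at least three equals $\mathbf R^T$.*

**Proof:** Put $\beta=1/\alpha$. Equation (3.3) defines a product on $\mathbf C^T$ for every complex $\beta$ such that $I+\beta\nabla$ is invertible. For $\beta=0$ it is the componentwise product.

Fix $3\le r<T$. Since the Grassmannian is complete, the $\beta$ admitting an $r$-dimensional subalgebra containing $1$ form a Zariski-closed subset of this domain. It suffices to show that the subset is proper. Suppose that it is not.

For $\varepsilon\in\{\pm1\}^T$ and small $\beta$, let $p=p^\varepsilon(\beta)$ be the solution near $\varepsilon$ of $p\circ p=1$, that is, of

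$$p_k^2+2\beta_kp_k(p_{k+1}-p_k)=1. \tag{3.6}$$

Along any sequence $\beta\to0$, a subsequence of the subalgebras converges to a subalgebra for the componentwise product. The limit consists of the sequences that are constant on the blocks of some partition into $r$ blocks. By the implicit function theorem, applied inside the subalgebras, they eventually contain $p^\varepsilon(\beta)$ for all $2^r$ sign vectors that are constant on these blocks.

A small ball about $\beta=0$ is thus covered by finitely many analytic sets $\{\operatorname{rank}(p_k^\varepsilon(\beta))_{k,\varepsilon}\le r\}$, one for each partition. One of them is the whole ball. Fix that partition, and regard each $p_k$ as a function of its $2^r$ sign vectors. These functions span a space $\mathcal V$ of dimension $r$, and for small $\beta$ any set of block representatives gives a basis.

Choose $j$ in a block with more than one element, and choose representatives different from $j$. Let $\beta_{j-1}=0$, and let the other $\beta_k$ be small and positive. Then $p_{j-1}=\varepsilon_{j-1}$, and (3.6) determines $p_{j-2},\dots,p_{j+1}$ in turn. These functions, and hence $\mathcal V$, do not depend on $\beta_j$.

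Conversely, the value of $p_{j+1}$ determines $p_{j+2},\dots,p_{j-1}$, and the signs of these numbers determine $\varepsilon$. So $p_{j+1}^2$ takes at least $2^{r-1}$ values. By (3.6),

$$(1-2\beta_j)p_j+\beta_jp_{j+1}=\varepsilon_j\sqrt{1-2\beta_j+\beta_j^2p_{j+1}^2}.$$

Varying $\beta_j$ shows that $\varepsilon_j(1+tp_{j+1}^2)^{1/2}\in\mathcal V$ for all small $t>0$. Hence $\varepsilon_jp_{j+1}^{2i}\in\mathcal V$ for all $i\ge0$. By Vandermonde's determinant, $r\ge2^{r-1}$, which is false. □

An *obstruction* is a positive semidefinite symmetric bilinear form $\langle\cdot,\cdot\rangle$ on $\mathbf R^T$, with seminorm $\|\cdot\|$, such that $\|1\|=0$ and $\langle x,y\rangle\le0$ for every persistent pair. Such pairs then satisfy

$$\|x+y\|^2\le\|x\|^2+\|y\|^2\le\|x-y\|^2. \tag{3.7}$$

The next lemma is the main step of the construction.

**Lemma 3.2** *There are schedules, with $T$ arbitrarily large, for which every obstruction is zero.*

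**Proof:** We choose, in this order, a small $\eta>0$, large integers $L$, $K$, $R$, a small $h_0>0$, and a small mesh size. The constants in $O(\cdot)$ and $\asymp$, and the constants $c>0$, are absolute, while $C_\eta$ depends only on $\eta$. For fixed $\eta,L,K,R$, a term $o(1)$ can be made arbitrarily small by taking $h_0$ and then the mesh small. All estimates are uniform in the sequences considered and in the obstruction.

*Step 1: the schedule.* Put $\lambda=1-\eta^3$ and

$$\ell_j=\eta^4\lambda^j\quad(1\le j\le L),\qquad s=\ell_L,\qquad\ell_j=2^{L-j}s\quad(L<j\le L+K).$$

Regard step $k$ as lasting for time $\alpha_k$. A *stretch* is a time interval divided into steps no longer than the mesh. A *round* lasts for time 1 and consists of the following, in order:

- an initial stretch, which takes up the remaining time $1-O(\eta)$;
- *pieces* $j=1,\dots,L+K$, each made of a stretch of length $\ell_j$, one *long step* of length $\eta\ell_j$, and another stretch of length $\ell_j$;
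- a stretch of length $s$;
- one long step of length $\eta$, called the *kick*.

The schedule consists of $R$ rounds. Step $k$ begins at time $t_k\in[0,R)$, and kick $r$ ends at time $r$ modulo $R$. Within a round, $k_j$ denotes the index at which piece $j$ ends, and $k_0$ the index at which piece 1 begins. Finally, we perturb the step-lengths so that Lemma 3.1 applies, by so little that only the $o(1)$ terms are affected.

*Step 2: pairs with a prescribed difference.* Let $h>0$ and a bound for $|f|_*$ be given independently of the mesh. We seek a persistent pair with $x-y=f$ and $x\circ y=h$. Put

$$q=\frac{xy}h,\qquad M=x+y=\sqrt{f^2+4hq},\qquad\zeta=\frac{\nabla f}M,\qquad\gamma=\alpha\Big(\frac1q-1\Big).$$

The numbers $q_k$ and $f_k$ determine $x_k$ and $y_k$. The required equations become the recursion

$$\frac{\nabla x}x=\zeta+\frac{\gamma y}M,\qquad\frac{\nabla y}y=-\zeta+\frac{\gamma x}M,\qquad q^+=(1-\alpha)q+\alpha+q\,\frac{\nabla x}{x}\frac{\nabla y}{y}. \tag{3.8}$$

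It implies

$$Dx=\frac{xDf+h(1-q)}M,\qquad Dy=\frac{-yDf+h(1-q)}M,\qquad DM+\frac M2=\frac{4h+f^2+2fDf}{2M}. \tag{3.9}$$

Assume that

$$|\nabla f|\le\tfrac\tau4|f|\quad\text{at every long step}. \tag{3.10}$$

Both relative changes in (3.8) are then at least $-\tau/2$ at long steps. On a stretch they are bounded by a mesh-independent multiple of $\alpha$. There $q$ follows the equation $dq/dt=1-q$ up to $o(1)$.

In particular, $q\ge\ell_j/2$ at the long step of piece $j$, and $q\ge s/2$ at a kick. The inequality $\sqrt{q^+}\le\sqrt q\,(1+\gamma/2)$ shows that

$$q^+\le\max(q,1)\quad\text{whenever }q\ge\alpha, \tag{3.11}$$

and that $q^+\le\max(q,1/s)$ at a kick.

Start at the end of an initial stretch with $q\in[1/2,1/s]$. Then $q$ remains at most $1/s$, and it is bounded below independently of $h$ and the mesh. After $T$ steps it lies in the interior of $[1/2,1/s]$. The return map is analytic, so it has a fixed point at which its graph crosses the diagonal. Such a fixed point survives when (3.1) is solved with $\sigma$ near 1 and the difference $f/\sqrt h$ prescribed. The same holds for $-f$. We have therefore obtained a persistent pair. Note that (3.10) was used only to bound the relative changes from below.

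At the long step of piece $j$ we have $|\gamma|\le3\eta$ and $|\zeta|\le1/4$. Hence

$$q^+\le q(1+\gamma-\zeta^2+|\zeta\gamma|+\gamma^2/4)\le(1-\zeta^2)q+2\alpha .$$

If $\zeta_{(j)}$ is the value of $\zeta$ at this step, then

$$q_{k_j}\le(1-\zeta_{(j)}^2)\,q_{k_{j-1}}+5\ell_j. \tag{3.12}$$

*Step 3: reduction to a contraction property.* Let $b^r$ equal 1 at time $r$ and satisfy $Db^r=-b^r/2$ at every step except kick $r$. Let $\mathcal B_r$ be the set of $g\in\mathbf R^T$ such that

$$|g-b^r|_\infty\le\eta^8,\qquad|Dg|_\infty\le\eta^{-6},$$

and, for all steps $k,l$ beginning in the time interval $[r,r+4]$,

$$|Dg_k+g_k/2|\le\eta^8,\qquad|Dg_k-Dg_l|\le|t_k-t_l|+s.$$

This set is compact and contains $b^r$. Fix an obstruction. We shall prove:

> (∗) For all $g\in\mathcal B_{-1}$ and $g'\in\mathcal B_0$ there is $g''\in\mathcal B_2$ with $\|g''\|\le(\|g\|+\|g'\|)/4$.

The same argument applies after any shift of the rounds. The numbers $m_r=\min_{\mathcal B_r}\|\cdot\|$ then satisfy $m_{r+2}\le(m_{r-1}+m_r)/4$ for all $r$ modulo $R$, so they all vanish.

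The null space of the seminorm thus contains $1$, an element of $\mathcal B_0$, and an element of $\mathcal B_1$. These are independent, as their values just before kick 0, just after kick 0, and just after kick 1 show. The null space is also closed under $\circ$. Indeed, if $\|f\|=0$, then $\|v\|=0$ in (3.5) by (3.7). Letting $\epsilon\to0$ gives $\|f\circ f\|=0$, and polarization gives the general case. By Lemma 3.1 the obstruction is zero.

It remains to prove (∗).

*Step 4: a sequence without large jumps.* Apply (3.5) with $f=g+g'$ and $\epsilon=\eta^{16}$. Put

$$\Pi=v/\epsilon^2,\qquad F=g'-\exp(1/2)\,\Pi .$$

Then $|F|_*\le C_\eta$, and (3.7) gives

$$\|F\|\le C_\eta(\|g\|+\|g'\|). \tag{3.13}$$

Let $\bar b=b^{-1}+b^0$ and $z=\frac12\bar b\circ\bar b$. By (3.4) and (3.5), $\Pi=z+O(\eta^2)$. Moreover,

$$z^+=(1-\alpha)z+\alpha\bar b\,(D\bar b+\bar b/2).$$

The last term is $\exp(-1/2)+O(\eta)$ at kick 0, is $O(\exp(-R/2))$ at kick $-1$, and vanishes elsewhere. Consequently,

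$$F=\bar F(t)+O(\eta)\quad(0\le t<R),\qquad\bar F(t)=\exp(-t/2)-\exp(-t). \tag{3.14}$$

The equation for $v$ can be written as

$$(1+\epsilon^2\Pi)D\Pi=f(Df+f/2)-\Pi-\epsilon^2\Pi^2/2.$$

For steps beginning in $[0,3]$, the definitions of $\mathcal B_{-1}$ and $\mathcal B_0$ therefore give

$$DF_k=\bar F'(t_k)+O(\eta),\qquad|DF_k-DF_l|=O(|t_k-t_l|+s). \tag{3.15}$$

Note that $\bar F'<0$ for $t>2\ln2$, and that $\bar F(1)>\bar F(2)>0$.

Call the round ending at time 2 *active*. In this round, put $c_j=F_{k_j}$ for $0\le j\le L$, and $c_{L+1}=F_{k_{L+K}}$. By (3.15) these numbers decrease, and $c_{j-1}-c_j\asymp\ell_j$. At every long step other than kick 2, and for every $j$,

$$|F-c_j|\ge c\,\ell_{L+K},\qquad|\nabla F|=O(\eta)\,|F-c_j|. \tag{3.16}$$

In active piece $i$ this holds because $|F-c_j|\ge c\ell_i$ and $|\nabla F|\asymp\eta\ell_i$. In the other rounds, (3.14) gives $|F-c_j|\ge c$ and $\nabla F=O(\eta)$. Also,

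$$F\le c_{L+1}-cs\quad\text{from the start of kick 2 until time }R. \tag{3.17}$$

*Step 5: splitting $F$.* We apply Step 2 with $h=h_0$ and $f=F-c_{L+1}$, starting at the index $k_0$ of the active round. By (3.16), condition (3.10) holds except at kick 2, which we examine directly.

At long steps $M=|f|+o(1)$. So $|\zeta_{(j)}|\asymp\eta$ in the active pieces $j>L$. For $K$ large, (3.12) gives $q_{k_{L+K}}\le s^2$, whatever the starting value in $[1/2,1/s]$.

At kick 2 we then have $q=s+O(s^2)$. By (3.15), also $f=s\,DF+O(s^2)$, with $DF\le-c$. Thus $x=o(1)$ and

$$\frac{\nabla y}y=\frac{\nabla f}f+o(1)=\alpha\Big(\frac1s+O(1)\Big)>0,\qquad\frac{\nabla x}x=\gamma-\frac{\nabla y}y=O(\eta).$$

Both changes exceed $-\tau/2$. Step 2 yields a persistent pair $(x^{L+1},y^{L+1})$ with $x^{L+1}=(F-c_{L+1})_++o(1)$.

For $j=L,\dots,0$ in turn, let $(x^j,y^j)$ be the pair given by Step 2 with $h=h_0$ and

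$$f=x^{j+1}-(c_j-c_{j+1})=\max(F,c_{j+1})-c_j+o(1).$$

Condition (3.10) follows from (3.16), and at kick 2 from (3.17). The bound on $|f|_*$ is inherited through (3.9). We obtain

$$x^j=(F-c_j)_++o(1),\qquad y^j=\min\{(c_j-F)_+,\,c_j-c_{j+1}\}+o(1).$$

Repeated use of (3.7) and (3.9) gives

$$\sum_{j=0}^L\|y^j\|^2\le\|F\|^2,\qquad\sum_{j=0}^L|Dy^j|\le|Dx^{L+1}|+o(1). \tag{3.18}$$

By (3.9), (3.15) and (3.17), $Dx^{L+1}$ is $O(1)$ everywhere, and it is $o(1)$ from the start of kick 2 until time $R$.

*Step 6: a pair that is amplified by the kick.* For an integer $J\in[L/2,L]$, put $h=\lambda^J$. Let $a_j=\sqrt{h\lambda^j}$ for even $j$ and $a_j=2\sqrt{h\lambda^j}$ for odd $j$. Define

$$f=a_0+\sum_{j=1}^J\frac{a_j-a_{j-1}}{c_{j-1}-c_j}\,y^{j-1}.$$

The coefficient of $y^{j-1}$ is $O(\eta^{-4}\lambda^{(J-j)/2})$. By Young's convolution inequality and (3.18), the sum of $\|f\|^2$ over all these $J$ is at most $C_\eta\|F\|^2$. We may therefore fix $J$ with

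$$\|f\|\le C_\eta L^{-1/2}\|F\|. \tag{3.19}$$

Up to $o(1)$, $f$ is the piecewise linear function of $F$ that equals $a_j$ at $c_j$ and is constant on each side of $[c_J,c_0]$. It has the following properties:

- $h/2\le f\le3\sqrt h$ and $Df=O(\eta^{-4})$;
- from the start of kick 2 until time $R$, $f=a_J+o(1)$ and $Df=o(1)$;
- at the long step of active piece $j\le J$, $f\asymp\sqrt{h\lambda^j}$ and $|\nabla f|\asymp\eta f$;
- at all other long steps, $\nabla f=o(1)$.

Step 2 thus gives a persistent pair for this $f$ and $h$. We follow its $q$ and $M$ around the period.

Long steps outside the active round satisfy $q^+\ge(1-\alpha)q+\alpha-o(1)$. So $q\ge1/2$ from the end of the first stretch after time 2 until the next active index $k_0$. On this interval, (3.11) shows that no step increases $\max(q,1)$. Each initial stretch at least halves the excess of $q$ over 1, up to $o(1)$. For $R$ large, it follows that $q\le2$ from time 0 until the active index $k_0$.

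We claim that $q_{k_j}\le2\lambda^j$ in the active round for $j\le J$. If this holds for $j-1$, then $M\asymp f$ at the long step of piece $j$, so $|\zeta_{(j)}|\asymp\eta$. For small $\eta$, (3.12) gives

$$q_{k_j}\le2(1-c\eta^2)\lambda^{j-1}+5\eta^4\lambda^j\le2\lambda^j .$$

This proves the claim. Applying (3.12) to the remaining pieces gives $q=O(h)$ at the start of kick 2.

Hence $M=O(\sqrt h)$ from time 0 until the start of that kick, and at its start $M\asymp h$. By (3.9), the value of $M$ just after the kick is

$$\hat M=2\eta h/M+O(h)\asymp\eta,$$

since $h\le\lambda^{L/2}$ is small. In particular $q>1$ just after the kick, so $q\ge1/2$ throughout $[2,R)$. On this interval (3.9) gives $DM+M/2=O(\sqrt h)$.

Put $g''=M/\hat M$. The preceding estimates show that

$$|g''-b^2|_\infty\le C_\eta\sqrt h+O(\exp(-R/2))\le\eta^8 .$$

By (3.9) and $M\ge h/2$, we have $|DM|\le|Df|+4+M/2$. Therefore $Dg''=O(\eta^{-5})$. On $[2,6]$ we have $g''\ge1/10$ and

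$$Dg''=-g''/2+\delta/g''+o(1),$$

where $\delta\in[0,C_\eta h]$ is a constant. This gives the last two conditions in the definition of $\mathcal B_2$. Hence $g''\in\mathcal B_2$.

Finally, $\|M\|\le\|f\|$ by (3.7). With (3.13) and (3.19),

$$\|g''\|\le C_\eta L^{-1/2}(\|g\|+\|g'\|).$$

For $L$ large this is (∗). □

**Theorem 3.1** *For every $\tau\in(0,1)$ there is $\sigma_0<1$ with the following property. For every $\sigma\in(\sigma_0,1)$ there are a linear program (1.1) and a positive feasible starting pair such that Algorithm 1, with $w=e$, $\sigma^k\equiv\sigma$ and $\tau^k\equiv\tau$, satisfies A1, A2 and $\mu^k\to0$, while $\{x^k\}$ does not converge.*

**Proof:** Take a schedule from Lemma 3.2 with $T$ so large that $(1-\tau)^{-1/(T-1)}\le1+\tau/2$. Define

$$\Phi(x,y)=\big((x_k-x_0)y_l\big)_{1\le k<T,\ 0\le l<T}\in\mathcal E=\mathbf R^{(T-1)\times T}.$$

Linear functionals on $\mathcal E$ correspond to bilinear forms $B$ on $\mathbf R^T$ with $B(1,\cdot)=0$.

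*The values of $\Phi$ on persistent pairs positively span $\mathcal E$.* Otherwise some such $B\ne0$ satisfies $B(x,y)\le0$ on all persistent pairs. Insert (3.5). The term of order $\epsilon$ gives $B(\cdot,1)=0$, and then

$$B(x,y)=-\epsilon^2B(f,f)+\tfrac12\epsilon^3\big(B(f,f\circ f)-B(f\circ f,f)\big)+O(\epsilon^4). \tag{3.20}$$

So $B(f,f)\ge0$. Since persistence is symmetric in $x$ and $y$, the symmetric part of $B$ is an obstruction, and it vanishes. Thus $B$ is skew, and (3.20) applied to $\pm f$ gives $B(f,f\circ f)=0$ for all $f$.

Let $z^k$ be the periodic solution of $z_{j+1}-(1-\alpha_j)z_j=\delta_{jk}$. These sequences form a basis of $\mathbf R^T$. Let $B_{jk}$ be the value of $B$ on the $j$th coordinate vector and $z^k$. The last identity reads

$$\sum_{j,k}B_{jk}\,f_j\big(2f_kf_{k+1}-(2-\alpha_k)f_k^2\big)=0 .$$

The coefficient of $f_k^3$ gives $B_{kk}=0$. That of $f_jf_k^2$ then gives $B_{jk}=0$ for $j\ne k-1$. Lastly, that of $f_{k-1}f_k^2$ gives $(2-\alpha_k)B_{k-1,k}=2B_{k,k-1}=0$. So $B=0$, a contradiction.

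*For $\sigma$ near 1, the set $\mathcal G_\sigma$ of finite sums of values of $\Phi$ on $\sigma$-cycles is all of $\mathcal E$.* The values of $\Phi$ on finitely many persistent pairs positively span $\mathcal E$. The same is then true of finitely many $\sigma$-cycles when $\sigma$ is near 1. Rounding coefficients to integers shows that every point of $\mathcal E$ lies within a fixed distance of $\mathcal G_\sigma$.

For $x$ near 1, let $y(x,\sigma)$ solve (3.2). The ranges of the derivatives of $x\mapsto\Phi(x,y(x,1))$ at such points together span $\mathcal E$. Otherwise some $B\ne0$ would vanish on the pairs (3.5) for small $\epsilon$, and (3.20) and the calculation after it would give $B=0$. A sum of finitely many copies of this map is therefore a submersion at some point, and it remains one for $\sigma$ near 1.

Hence $\mathcal G_\sigma$ contains a ball. Being closed under addition, it contains arbitrarily large balls. Adding a sufficiently large one to $\mathcal G_\sigma$ gives $\mathcal G_\sigma=\mathcal E$.

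*The linear program.* For each $k$, take the sequence $x$ whose ratio is $1-\tau$ at step $k$ and $(1-\tau)^{-1/(T-1)}$ at the other steps. Complete it to a $\sigma$-cycle by (3.2). Since $\mathcal G_\sigma=\mathcal E$, we can adjoin finitely many $\sigma$-cycles to these $T$ so that the values of $\Phi$ sum to zero.

Let $N$ be the total number of cycles, and collect their values at step $k$ in vectors $\hat x^k,\hat y^k\in\mathbf R^N$. Then

$$(\hat x^k-\hat x^0)^T\hat y^l=0\quad\text{for all }k,l. \tag{3.21}$$

Put $\pi_k=(\hat x^k)^T\hat y^k/N$. Summing (3.1) over the cycles and using (3.21) gives $\rho_k(\pi_{k+1}-1)=(1-\alpha_k)(\pi_k-1)$. By periodicity, $\pi_k\equiv1$.

Let the rows of $\hat A$ be a basis of the span of the $\hat y^l$. Put

$$A=[\hat A\ \ 0],\qquad b=\hat A\hat x^0,\qquad c=(0,\dots,0,1)^T,$$

$$\mu^k=\prod_{j<k}\rho_j,\qquad x^k=(\hat x^k,\mu^k),\qquad y^k=(\mu^k\hat y^k,1).$$

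These pairs are positive and feasible, and $(x^k)^Ty^k=(N+1)\mu^k$. By (3.1), their successive differences divided by $\alpha_k$ solve the system in Step 2 of Algorithm 1.

At each step every component is multiplied by at least $1-\tau$, and some component by exactly $1-\tau$. So $\alpha_k=\tau\hat\alpha^k<1$, and the sequence is the one generated by Algorithm 1. Periodicity gives A1, A2 and $\mu^k\to0$. Since $\{\hat x^k\}$ is periodic and not constant, $\{x^k\}$ does not converge. □

## 4 Concluding Remarks

When the centering parameters are bounded away from zero and the gap tends to zero, the hypotheses of [14] play different roles. The neighborhood condition and the lower bound on the step-lengths are unnecessary, by Theorem 2.1. The convergence hypothesis is unnecessary for step fractions up to $\tau_*$, by Theorem 2.2. It cannot be dropped in general, even for constant parameters, by Theorem 3.1. This answers the question of Zhang and Tapia.

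The threshold $\tau_*$ decreases slowly with the dimension. For $w=e$ and $n=10^6$ it is about $0.047$, which is still far below the fractions used in practice. Theorem 3.1 shows that any threshold valid for all centering parameters must tend to zero along a sequence of dimensions. Its proof gives no explicit bound on the size of the examples, so we have not shown that the order $(\ln n)^{-1/2}$ is best possible. The examples also require $\sigma$ close to one. We do not know whether a dimension-free step fraction exists for each fixed $\sigma$.
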